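\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{condD}{Condition D}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fs}{f^\star}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\kl}{\mathrm{kl}}
\renewcommand{\phi}{\varphi}

\title{Exact concentration rates for an empirical Bayes posterior on monotone densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martin's empirical Bayes posterior for a monotone density is known to concentrate within a logarithmic factor of the minimax rate, provided that the prior is centered on a sieve estimator and the true density is bounded and has light tails. We study the version used in practice, centered on Grenander's estimator, whose rate was left open. We prove a finite-sample bound that gives the Hellinger rate $n^{-1/3}$, with no logarithmic factor, whenever $\E|\log X|^q<\infty$ for some $q>2$. The density may be unbounded and may have no finite moments. For $q=2$, no method attains this rate uniformly. The same posterior has a nearly parametric rate at step densities and is consistent at every monotone density. Under a mild slope condition its spread is of exact order $n^{-1/3}$, so its credible balls cover the truth after inflation by a constant.
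\end{abstract}

\section{Introduction}
\label{S:intro}

Suppose that $X_1,\ldots,X_n$ are independent observations with a common non-increasing density $\fs$ on $(0,\infty)$. The maximum likelihood estimator of $\fs$ was found by \citet{grenander}; see \citet{gj2014} for its theory. Over densities with a given bound and a given compact support, the minimax rate in Hellinger or $L_1$ distance is $n^{-1/3}$ \citep{birge1987}. Beyond that setting, \citet[Ch.~7]{vdg2000} obtains this rate for Grenander's estimator under integrability conditions on powers of $\fs$. \citet{bb2016} and \citet{bhm2022} give risk bounds for robust estimators that allow unbounded densities and heavy tails.

Less is known about posterior distributions. For Dirichlet process and finite mixtures of uniforms, \citet{salomond2014} proved the rate $(\log n/n)^{1/3}$ when $\fs$ is bounded and compactly supported. If instead the tail is bounded by $e^{-bx^r}$, his rate has a further factor $(\log n)^{1/r}$. \citet{wg2023} extended the first result to $k$-monotone densities on the unit interval and obtained nearly parametric rates at finite mixtures. On a known compact interval the logarithm can be avoided, either by priors built from finite nets \citep[Example~3.2]{ggv2000} or by projecting a histogram posterior onto the monotone functions \citep{cg2022}. The latter paper also finds the limiting coverage of pointwise credible intervals.

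\citet{martin2019}, following \citet{mw2019}, proposed a finite mixture prior whose center is chosen from the data. With a sieve maximum likelihood estimator as the center, his Theorems~1 and~2 give the two rates of \citet{salomond2014} under the same assumptions on $\fs$. His numerical work uses a simpler ``clinical version,'' centered on Grenander's estimator. He left open the concentration rate of that version, and also whether the posterior quantifies uncertainty validly.

Here we show that the clinical version, with the tuning proposed there or any other in a wide range, concentrates at the rate $n^{-1/3}$ with no logarithmic loss. Boundedness and the tail assumption are replaced by one logarithmic moment condition, whose exponent cannot be lowered. To our knowledge, no posterior has been shown to attain this rate in such generality. We also bound the posterior spread from below, which gives a partial answer to the second question. Section~\ref{S:prior} describes the prior, Section~\ref{S:rate} states the results, and Section~\ref{S:proofs} proves them.

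\section{The empirical prior}
\label{S:prior}

Monotone densities are taken to be left-continuous. Each is a scale mixture of uniform densities \citep{williamson1956}, and the model consists of the finite mixtures
\[ f_\theta(x)=\sum_{s=1}^S \omega_s\mu_s^{-1}1(x\le\mu_s),\qquad \theta=(\omega,\mu), \]
where $\omega$ is a probability vector. Let $F_n$ be the empirical distribution function and $\hat F$ its least concave majorant on $[0,\infty)$. Grenander's estimator $\hat f$ is the left derivative of $\hat F$. From now on $S$ is the number of its jump points, or \emph{knots}, $\hat\mu_1<\cdots<\hat\mu_S=X_{(n)}$, and $\hat\mu_0=0$. The intervals $(\hat\mu_{s-1},\hat\mu_s]$ are called \emph{blocks}. If $\hat a_s$ is the size of the jump at $\hat\mu_s$ and $\hat\omega_s=\hat a_s\hat\mu_s$, then $\hat f=f_{(\hat\omega,\hat\mu)}$.

Given non-random inputs $c\ge0$ and $\delta>0$, the empirical prior $\Pi_n$ of \citet{martin2019} makes $\omega,\mu_1,\ldots,\mu_S$ independent, where
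\begin{itemize}
\item $\omega$ is Dirichlet with parameters $1+c\hat\omega_1,\ldots,1+c\hat\omega_S$;
\item $\mu_s$ is Pareto, with density $\delta\hat\mu_s^{\delta}\mu_s^{-\delta-1}$ on $[\hat\mu_s,\infty)$.
\end{itemize}
The posterior is $\Pi^n(d\theta)\propto\prod_{i=1}^n f_\theta(X_i)\,\Pi_n(d\theta)$. The same symbols denote the induced distributions of $f=f_\theta$.

\begin{remark}
The sieve version has the same form, but its center maximizes the likelihood over mixtures with $S_n$ components located in a prescribed interval. Theorem~1 of \citet{martin2019} takes $S_n\propto(n/\log n)^{1/3}$. With so few components the logarithm in that theorem cannot be removed; see Proposition~\ref{prop:lower}(b).
\end{remark}

\begin{remark}
\label{re:spread}
As \citet{martin2019} points out, a point mass at $\hat f$ inherits the rate of $\hat f$. A rate for an empirical prior is therefore of most interest when the posterior keeps a spread of the same order. Theorem~\ref{thm:spread} shows that this is so here.
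\end{remark}

\section{Posterior concentration rate}
\label{S:rate}

Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Since $\|f-g\|_1\le2h(f,g)$, upper bounds in $h$ carry over to $L_1$. Write $P$ for the distribution with density $\fs$, and define the posterior risk
\[ \R_n(\fs)=\E\int h^2(f,\fs)\,\Pi^n(df). \]
The prior inputs and the true density enter our bound through
\[ \Lambda=1+\log\Bigl(1+\frac{n}{1+c}\Bigr)+\log\Bigl(1+\frac1\delta\Bigr)
\quad\text{and}\quad J(\fs)=\sum_{j\in\mathbb Z}p_j^{1/3}\log\frac e{p_j}, \]
where $p_j=P(2^{j-1},2^j]$ and terms with $p_j=0$ vanish.

\begin{thm}
\label{thm:main}
There is a universal constant $C$ such that, for every non-increasing density $\fs$ and all $n\ge1$, $c\ge0$ and $\delta>0$,
\[ \R_n(\fs)\le C\Lambda J(\fs)\,n^{-2/3}. \]
Moreover, $J(\fs)\le C_q(1+\E|\log X_1|^q)^{1/3}$ for every $q>2$. In particular, if this moment is finite, $c_n\gtrsim n$ and $\delta_n\gtrsim1$, then
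\[ \E\bigl[\Pi^n\{f:h(f,\fs)>M_nn^{-1/3}\}\bigr]\to0\quad\text{for every }M_n\to\infty, \]
uniformly over any class on which the moment is bounded.
\end{thm}

Every density covered by Theorems~1--2 of \citet{martin2019} has logarithmic moments of all orders, so both $(\log n)^{1/3}$ and $(\log n)^{1/r}$ disappear from the rate. Nothing about the support or the tail needs to be known. The theorem also covers, for instance, densities of order $x^{-1}|\log x|^{-4}$ near both $0$ and $\infty$, which have no finite moments and no integrable power other than the first. The conditions on the inputs are weaker as well: the earlier theorems take $c_n$ of order $n^{5/3}$, up to logarithms, and $1\lesssim\delta_n\lesssim\log n$. For the values used in Martin's simulations, $c=0.01\,n^{5/3}(\log n)^{-2/3}$ and $\delta=(\log n)/20$, the factor $\Lambda$ is bounded over $n\ge2$.

The next result shows that the threshold $q>2$ is sharp and that the sieve version cannot match this rate. Its second part uses the following condition.

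\begin{condD}
The derivative of $\fs$, which exists almost everywhere, is negative on a set of positive Lebesgue measure.
\end{condD}

\begin{prop}
\label{prop:lower}
{\rm(a)} There are $A,a_0>0$ such that, for all large $n$, every estimator $\tilde f$ satisfies $\E h^2(\tilde f,\fs)\ge a_0(\log n/n)^{2/3}$ for some non-increasing $\fs$ with $\E|\log X_1|^2\le A$.

{\rm(b)} Under Condition~D there is $a_1>0$ such that, for all large $k$, every mixture $f$ of $k$ uniform densities satisfies $\|f-\fs\|_1\ge a_1/k$.
\end{prop}

With no change of inputs, the posterior concentrates faster at simple densities, and it remains consistent when $J(\fs)=\infty$.

\begin{thm}
\label{thm:adapt}
{\rm(a)} Suppose that $\fs$ takes $k\le n$ positive values, and let $\rho$ be the ratio of the largest to the smallest. Then, for a universal constant $C$,
\[ \R_n(\fs)\le C\{\Lambda+\log\min(\rho,n/k)\}\,\frac kn\log\frac{en}k. \]
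{\rm(b)} If $\delta_n\gtrsim1$, then $\R_n(\fs)\to0$ for every non-increasing $\fs$ and every sequence $c_n\ge0$.
\end{thm}

Finally, we return to Remark~\ref{re:spread}. Let $B(g,r)=\{f:h(f,g)\le r\}$.

\begin{thm}
\label{thm:spread}
Assume Condition~D, $J(\fs)<\infty$, $c_n\gtrsim n$ and $1\lesssim\delta_n\lesssim n^{1/3}$. For each $\alpha\in(0,1)$ there are constants $\eta,M>0$ such that, for all large $n$, the following hold together with probability at least $1-\alpha$:
\begin{itemize}
\item[\rm(a)] $h(\hat f,\fs)\le Mn^{-1/3}$ and $\Pi^n\{B(\hat f,Mn^{-1/3})\}\ge1-e^{-n^{1/3}}$;
\item[\rm(b)] $\Pi^n\{B(g,\eta n^{-1/3})\}\le2e^{-n^{1/3}}$ for every density $g$;
\item[\rm(c)] $\fs\in B(g,Lr)$ whenever $\Pi^n\{B(g,r)\}\ge1/2$, where $L=1+2M/\eta$.
\end{itemize}
\end{thm}

Thus the rate is exactly $n^{-1/3}$ at each such density. The smallest $95\%$ credible ball about $\hat f$ has radius of that order and, after inflation by a constant as in \citet{svz2015}, it is a confidence set. The factor $L$ depends on $\alpha$ and $\fs$. The proof shows that the statement is uniform over densities with a common bound on $J$ and a common negative upper bound on the derivative in a fixed interval.

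\section{Proofs}
\label{S:proofs}

\subsection{General strategy}

The prior mass bound in \citet{martin2019} loses a power of $n$ for each of the $S$ locations, and this produces the logarithm. We instead compare two integrals against the prior, so that these powers cancel. Ratios of prior masses are used for the same purpose in \citet[Theorem~2.4]{ggv2000}. Here the comparison comes from a map that contracts the parameter space toward $(\hat\omega,\hat\mu)$. Unless stated otherwise, $\lesssim$ in this section hides a universal constant.

Let $D(f)=\sum_i\log\{\hat f(X_i)/f(X_i)\}$ and
\[ Z=\int e^{-D(f)}\,\Pi_n(df),\qquad Z_0=\int e^{-nh^2(f,\hat f)/2}\,\Pi_n(df),\qquad \Xi=\log(Z_0/Z). \]
Because $\hat F=F_n$ at the knots, $\int\log\hat f\,dF_n=\int\log\hat f\,d\hat F$. Because $\hat F\ge F_n$ and $f$ is non-increasing, $\int\log f\,dF_n\le\int\log f\,d\hat F$. Hence
\[ D(f)\ge n\int\hat f\log(\hat f/f)\ge nh^2(f,\hat f). \]
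It follows that $\Xi\ge0$ and
\begin{equation}
\label{eq:exp}
\int e^{nh^2(f,\hat f)/2}\,\Pi^n(df)\le e^{\Xi}.
\end{equation}
By Jensen's inequality and the triangle inequality,
\begin{equation}
\label{eq:risk}
n\R_n(\fs)\le4\,\E\,\Xi+2n\,\E h^2(\hat f,\fs).
\end{equation}

We bound $\Xi$ by a weighted count of the knots. Put $\kappa(x)=x\hat f(x)/\hat F(x)$ for $0<x\le X_{(n)}$, and $\kappa(x)=1$ for $x>X_{(n)}$. Let $j_s$ be the smallest integer $j\ge0$ such that
\begin{equation}
\label{eq:js}
2^{-j}\le S/n\qquad\text{or}\qquad\kappa\ge2^{-j}\ \text{ on }\ (\hat\mu_s,(1+2^{-j})\hat\mu_s],
\end{equation}
and set $K=\sum_{s=1}^S(1+j_s)$.

\begin{prop}
\label{prop:key}
For every non-increasing $\fs$ and all $n$, $c$ and $\delta$,
\[ \E(\Xi\mid\hat f)\lesssim K+S\log\Bigl(1+\frac n{c+S}\Bigr)+S\log\Bigl(1+\frac1\delta\Bigr). \]
\end{prop}

This is proved in Section~\ref{SS:key}. Section~\ref{SS:local} gives the local estimates needed to bound $\E K$ and $\E h^2(\hat f,\fs)$. We use four classical facts.
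\begin{itemize}
\item[(F1)] The order statistics of $k$ independent uniform variables on $[0,1]$ satisfy $\prob(U_{(i)}\ge i/a\text{ for all }i)=(1-k/a)_+$ for $a>0$ \citep{daniels1945}.
\item[(F2)] If a density $p$ on $\mathbb R^k$ satisfies $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$, then bounded, coordinatewise non-decreasing functions are non-negatively correlated under $p$ \citep{kr1980}.
\item[(F3)] The number of linear pieces of the convex minorant of an $m$-step random walk with continuous step distribution is distributed as a sum of independent Bernoulli$(1/i)$ variables, $1\le i\le m$ \citep{sa1954}.
\item[(F4)] Hardy's inequality: the operator $\phi\mapsto x^{-1}\int_0^x\phi$ and its adjoint $\phi\mapsto\int_x^\infty\phi(y)y^{-1}dy$ have norm $2$ on $L_2(0,\infty)$.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:key}}
\label{SS:key}

The prior depends on the data only through $\hat f$. It is therefore enough to bound $D$ from above in conditional mean, one density at a time.

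\begin{lem}
\label{lem:lik}
Let $f$ be a mixture of at most $S$ uniform densities that depends on the data only through $\hat f$ and satisfies $f\ge\hat f/4$. Then $\E\{D(f)\mid\hat f\}\le25\{S+nh^2(f,\hat f)\}$.
\end{lem}

\begin{proof}
Take a block containing $m$ observations and map it affinely onto $(0,m]$. Let $N(t)$ count the observations mapped into $(0,t]$, and put $d(t)=\min(t,m-t)$. We first show that
\begin{equation}
\label{eq:gap}
\E\{t-N(t)\mid\hat f\}\le1+10\sqrt{d(t)},\qquad0<t<m.
\end{equation}
This is trivial for $m=1$, so let $m\ge2$. We condition on the majorant, as \citet{groeneboom1983} does for Brownian motion.

Knowing $\hat f$ amounts to knowing the knots and their ranks. The only further constraint on the other observations is $F_n\le\hat F$. Hence the $m-1$ ordered interior points of the block have a conditional density on
\[ \mathcal P=\{t_1\le\cdots\le t_{m-1}\le m:\ t_i\ge i\text{ for all }i\} \]
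proportional to the product of the corresponding values of $\fs$. This product is bounded and coordinatewise non-increasing, whereas $t-N(t)$ is coordinatewise non-decreasing. The set $\mathcal P$ is closed under $\vee$ and $\wedge$. By (F2), the left side of \eqref{eq:gap} is at most the mean $\gamma(t)$ of $t-N(t)$ under the uniform distribution on $\mathcal P$.

That distribution arises by ordering independent uniform points $T_1,\ldots,T_{m-1}$ on $[0,m]$, conditioned on
\[ \mathcal E_m=\{\text{at most $r-1$ of the points lie in $[0,r]$, for }r=1,\ldots,m\}. \]
By (F1), $\prob(\mathcal E_m)=1/m$, so the conditioned points have intensity $w(t)=(m-1)\prob(\mathcal E_m\mid T_1=t)$. This is essentially the distribution of one coordinate of a random parking function \citep[see][]{dh2017}, and we compute it directly. The function $w$ vanishes on $(0,1)$ and is constant between integers. Moving $T_1$ from $(j-1,j)$ to $(j,j+1)$ enlarges the set of allowed configurations of the other points. The new configurations are exactly those with $j-1$ points in $[0,j]$ satisfying $\mathcal E_j$, and $m-j-1$ points in $[j,m]$ satisfying the translate of $\mathcal E_{m-j}$. So the jump of $w$ at $j\in\{1,\ldots,m-1\}$ is
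\begin{align*}
b_j&=\frac{m-1}{j(m-j)}\binom{m-2}{j-1}\Bigl(\frac jm\Bigr)^{j-1}\Bigl(1-\frac jm\Bigr)^{m-j-1}\\
&=\frac m{j(m-j)}\binom mj\Bigl(\frac jm\Bigr)^j\Bigl(1-\frac jm\Bigr)^{m-j}\le\frac2{\sqrt\pi}\,d(j)^{-3/2},
\end{align*}
by Stirling's bounds. Now $\gamma(t)=t-\int_0^tw$ has end values $0$ and $1$, and its slope drops by $b_j$ at $j$. Therefore
\begin{align*}
\gamma(t)&=\frac tm+\sum_jb_j\frac{(t\wedge j)(m-t\vee j)}m\le1+\sum_jb_j\min\{d(t),d(j)\}\\
&\le1+\frac4{\sqrt\pi}\int_0^\infty x^{-3/2}\min\{d(t),x\}\,dx=1+\frac{16}{\sqrt\pi}\sqrt{d(t)},
\end{align*}
which proves \eqref{eq:gap}.

On $(0,X_{(n)}]$ put $r=(f/\hat f)^{1/2}\ge1/2$ and $\phi=2\log(r\wedge2)$, so that $D(f)\le-\sum_i\phi(X_i)$. For $r\ge1/2$ we have $|\phi|\le3|r-1|$ and $-\phi\le1-r^2+3(r-1)^2$. Also $\int(1-r^2)\,d\hat F=\int_{\hat f=0}f$. Writing $h=h(f,\hat f)$, we get
\[ \int\phi^2\,d\hat F\le9h^2\qquad\text{and}\qquad-\int\phi\,d\hat F\le3h^2. \]
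On a rescaled block, $\phi(t)=\phi(m)+\sum_k\beta_k1(t\le\tau_k)$, where $0<\tau_k<m$, $\beta_k>0$ and $\sum_k\beta_k\le\log16<3$. The contribution of the block to $-\sum_i\phi(X_i)$ is
\[ -\int_0^m\phi(t)\,dt+\sum_k\beta_k\{\tau_k-N(\tau_k)\}. \]
The indicators $1(t\le\tau_k)$ are positively correlated under the uniform distribution on $(0,m]$. Computing the variance of $\phi$ thus gives $\sum_k\beta_k^2d(\tau_k)\le2\int_0^m\phi^2$. There are at most $S$ points $\tau_k$ in all blocks together. Summing over blocks, and using \eqref{eq:gap} and the Cauchy--Schwarz inequality,
\[ \E\{D(f)\mid\hat f\}\le3nh^2+3S+10(18Snh^2)^{1/2}\le25(S+nh^2).\qedhere \]
\end{proof}

Next, parametrize the locations by $v_s=1-\hat\mu_s/\mu_s\in[0,1)$, and let $g_v=f_{(\hat\omega,\mu)}$. Shrinking $v$ need not bring $g_v$ closer to $\hat f$, because the effects of moving different locations can cancel. The exponents $j_s$ compensate for this.

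\begin{lem}
\label{lem:contract}
If $0<\lambda\le1/2$ and $0\le v'_s\le\lambda\,32^{-j_s}v_s$ for all $s$, then
\[ h^2(g_{v'},\hat f)\lesssim\lambda h^2(g_v,\hat f)+S/n. \]
\end{lem}

\begin{proof}
For a function $A\ge0$ let $\Psi(A)=\int A\min(1,A/\hat f)$, where the minimum is $1$ if $\hat f=0$. The functional $\Psi^{1/2}$ is monotone. It is also subadditive, by Minkowski's inequality and the concavity of $a\mapsto\min(\sqrt a,a/\sqrt b)$.

\emph{Step 1: reduction to the displaced mass.} Let $\mu'_s=\hat\mu_s/(1-v'_s)$. Then $g_{v'}-\hat f=A'-B'$, where
\[ A'=\sum_s\hat a_s(1-v'_s)1_{(\hat\mu_s,\mu'_s]},\qquad B'=\sum_s\hat a_sv'_s1_{(0,\hat\mu_s]}. \]
As $v'_s\le1/2$, a termwise comparison gives $B'(x)\le2\int_x^\infty A'(y)y^{-1}dy$. The function $W=g_{v'}+\hat f$ is non-increasing, so on $\{W>0\}$ the same inequality holds for $B'/\sqrt W$ and $A'/\sqrt W$. By (F4) and $W\ge\max(A',\hat f)$,
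\begin{equation}
\label{eq:step1}
h^2(g_{v'},\hat f)\le\int\frac{A'^2+B'^2}W\le17\int\frac{A'^2}W\le17\,\Psi(A').
\end{equation}

\emph{Step 2: a bound on cancellation.} Fix $j$ with $2^{-j}>S/n$. For $s\in G_j=\{s:j_s=j\}$ put $\ell_s=2^{-j}\hat\mu_sv_s$, and define
\[ A_{j,t}=\sum_{s\in G_j}\hat a_s1_{(\hat\mu_s,\hat\mu_s+t\ell_s]},\qquad0<t\le1. \]
Write $h=h(g_v,\hat f)$ and $\Delta(x)=\int_0^x(\hat f-g_v)\ge0$. Checking one component at a time gives the identity
\[ \frac1x\sum_s\hat\omega_s1(\hat\mu_s<x\le\mu_s)=g_v(x)-\hat f(x)+\frac{\Delta(x)}x. \]
Since $\hat\mu_s+\ell_s\le\min(\mu_s,2\hat\mu_s)$, it follows that $A_{j,1}\le2(g_v-\hat f)_++2\Delta/x$. By \eqref{eq:js}, $A_{j,1}$ vanishes unless $x\le2X_{(n)}$ and $\kappa(x)\ge2^{-j}$.

We bound the resulting terms in turn. First, $\min\{r^2-1,(r^2-1)^2\}\le6(r-1)^2$ for $r\ge1$, so $\Psi\{(g_v-\hat f)_+\}\le6h^2$. Second, $\Delta\le h^2$ beyond $X_{(n)}$, so the integral of $\Delta/x$ over $(X_{(n)},2X_{(n)}]$ is at most $h^2$. Third, by (F4) in the variable $\hat F(x)$,
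\[ \int_{\{x\le X_{(n)},\,\kappa\ge2^{-j}\}}\frac{\Delta^2}{x^2\hat f}\,dx\le4^j\int\frac{\Delta^2}{\hat F^2}\,d\hat F\le4^{j+1}\int(1-g_v/\hat f)_+^2\,d\hat F\le4^{j+2}h^2. \]
Together these give $\Psi(A_{j,1})\lesssim4^jh^2$.

\emph{Step 3: scaling.} Let $A^s_{j,t}$ be the sum of the terms of $A_{j,t}$ with index at most $s$, and put
\[ \psi(t)=\sum_{s\in G_j}\hat a_s\int_{\hat\mu_s}^{\hat\mu_s+t\ell_s}\min(1,A^s_{j,t}/\hat f). \]
At each $x$, the integrands add up to an upper Riemann sum for $\int_0^{A_{j,t}(x)}\min\{1,y/\hat f(x)\}\,dy$. Hence $\Psi(A_{j,t})/2\le\psi(t)\le\Psi(A_{j,t})$. For $y>0$ and $r\le s$, the inequality $\hat\mu_s+ty\le\hat\mu_r+t\ell_r$ implies $\hat\mu_s+y\le\hat\mu_r+\ell_r$. Thus $A^s_{j,t}(\hat\mu_s+ty)\le A^s_{j,1}(\hat\mu_s+y)$, while $\hat f(\hat\mu_s+ty)\ge\hat f(\hat\mu_s+y)$. The substitution $x=\hat\mu_s+ty$ gives $\psi(t)\le t\psi(1)$, and so
\[ \Psi(A_{j,t})\le2t\,\Psi(A_{j,1})\lesssim t\,4^jh^2. \]

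\emph{Step 4: summation.} For $s\in G_j$ we have $\mu'_s-\hat\mu_s\le2\hat\mu_sv'_s\le t_j\ell_s$, where $t_j=2\lambda16^{-j}\le1$. So the terms of $A'$ with $s\in G_j$ add up to at most $A_{j,t_j}$. The remaining terms have $v'_s\le2^{-j_s}\le S/n$, and their total integral $\sum\hat\omega_sv'_s$ is at most $S/n$. By subadditivity,
\[ \Psi(A')^{1/2}\lesssim\sum_{j\ge0}(\lambda4^{-j}h^2)^{1/2}+(S/n)^{1/2}. \]
Now apply \eqref{eq:step1}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
In the coordinates $(\omega,v)$, the prior density is proportional to
\[ e^{-c\,\kl(\omega)}\prod_s(1-v_s)^{\delta-1},\qquad\text{where }\ \kl(\omega)=\sum_s\hat\omega_s\log(\hat\omega_s/\omega_s). \]
Let $\delta_1=\min(\delta,1)$. For $\lambda\in(0,1/2]$ define an injective map $T(\omega,v)=(\omega',v')$ by
\[ \omega'=(1-\lambda)\hat\omega+\lambda\omega,\qquad v'_s=\lambda\,32^{-j_s}\{1-(1-v_s)^{\delta_1}\}\le\lambda\,32^{-j_s}v_s. \]
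The first component has Jacobian $\lambda^{S-1}$, and $\kl(\omega')\le\kl(\omega)/2$ by convexity. For the other components,
\[ \frac{(1-v'_s)^{\delta-1}}{(1-v_s)^{\delta-1}}\,\frac{dv'_s}{dv_s}=\lambda\,32^{-j_s}\delta_1\frac{(1-v'_s)^{\delta-1}}{(1-v_s)^{\delta-\delta_1}}\ge\lambda\,32^{-j_s}\delta_1, \]
as is seen by treating $\delta\ge1$ and $\delta<1$ separately. Restricting the integral $Z$ to the image of $T$ and changing variables,
\[ Z\ge e^{-\Gamma}\int e^{-D(f_{T\theta})+c\,\kl(\omega)/2}\,\Pi_n(d\theta),\qquad\Gamma=2S\log\frac1\lambda+S\log\frac1{\delta_1}+K\log32. \]
Let $Q(d\theta)=Z_0^{-1}e^{-nh^2(f_\theta,\hat f)/2}\,\Pi_n(d\theta)$. Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
\Xi\le\Gamma+\int\Bigl\{D(f_{T\theta})-\frac n2h^2(f_\theta,\hat f)-\frac c2\kl(\omega)\Bigr\}\,Q(d\theta).
\end{equation}

Put $H^2=\sum_s(\sqrt{\omega_s}-\sqrt{\hat\omega_s})^2\le\min\{2,\kl(\omega)\}$. Mixing does not increase the Hellinger distance, and its square is convex. Hence $h(f_\theta,g_v)\le H$ and $h^2(f_{T\theta},g_{v'})\le\lambda H^2$. With Lemma~\ref{lem:contract}, this yields
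\[ h^2(f_{T\theta},\hat f)\le C_1\{\lambda h^2(f_\theta,\hat f)+\lambda H^2+S/n\} \]
for a universal $C_1\ge1$. Choose $\lambda=\min\{1,(c+S)/n\}/(50C_1)$. Since $f_{T\theta}\ge(1-\lambda)^2\hat f\ge\hat f/4$, Lemma~\ref{lem:lik} applies and gives
\[ \E\{D(f_{T\theta})\mid\hat f\}\le\frac n2h^2(f_\theta,\hat f)+\frac c2\kl(\omega)+(26+25C_1)S. \]
Finally, $\Gamma$, $T$ and $Q$ are determined by $\hat f$. Taking conditional expectations in \eqref{eq:jensen} shows that $\E(\Xi\mid\hat f)\le\Gamma+(26+25C_1)S$, which is the claim.
\end{proof}

\subsection{Local bounds for Grenander's estimator}
\label{SS:local}

The estimation error is handled by the min--max formula and a martingale inequality, in the manner of \citet{zhang2002}. The number of knots is handled on the same windows. For smooth, strictly decreasing, compactly supported densities, this number is known to be of order $n^{1/3}$ \citep{groeneboom2011}; we need a bound without those assumptions. Let $P_n$ be the empirical measure, let $\chi(m)=\min(m^{-1/2},m^{-1})$, and put $\pi(x)=\prob(X_1\text{ is a knot}\mid X_1=x)$.

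\begin{lem}
\label{lem:point}
Let $0<z<x<y$ satisfy $nP(z,x]=nP(x,y]=m>0$ and $u:=\log\{\fs(z)/\fs(y)\}\le\min(1,m^{-1/2})$. Then
\[ \E\bigl[\{\hat f(x)/\fs(x)\}^{1/2}-1\bigr]^2\lesssim\chi(m)\qquad\text{and}\qquad\pi(x)\lesssim\chi(m). \]
\end{lem}

\begin{proof}
The formula $\hat f(x)=\inf_{0\le z'<x}\sup_{y'\ge x}P_n(z',y']/(y'-z')$ implies
\[ \fs(y)\inf_{z'<x}\frac{P_n(z',y]}{P(z',y]}\le\hat f(x)\le\fs(z)\sup_{y'\ge x}\frac{P_n(z,y']}{P(z,y']}. \]
Along an increasing family of sets, $P_n/P$ is a reverse martingale. By Doob's inequality, the largest deviation of either ratio from $1$ has second moment at most $4/m$. Hence $\E\{\hat f(x)/\fs(x)-1\}^2\lesssim1/m$. The first claim follows from $(\sqrt r-1)^2\le\min\{|r-1|,(r-1)^2\}$.

For the second claim we need a bound on uniform order statistics. If $U_1<\cdots<U_{L-1}$ are those of $L-1$ uniform variables and $U_L=1$, then
\begin{equation}
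\label{eq:ballot}
\prob\{U_i\le(1+\eta)i/L\text{ for all }i\le L\}\le2e(\eta+2L^{-1/2}),\qquad\eta\ge0.
\end{equation}
To see this, write $U_i=\sigma_i/\sigma_L$, where the $\sigma_i$ are partial sums of independent standard exponential variables. Let $W_i=(1+\eta)i-\sigma_i$, $W_0=0$ and $q_i=\prob(W_0,\ldots,W_i\ge0)$. The event $\{\sigma_L\le L\}$ is independent of the $U_i$ and has probability at least $1/2$, so the left side of \eqref{eq:ballot} is at most $2q_L$. By time reversal, $q_i$ is the probability that $W$ is at its running maximum at time $i$. In that case the next step raises the maximum by at least $1/e$ on average. Therefore
\[ Lq_L/e\le\sum_{i=0}^{L-1}q_i/e\le\E\max_{0\le i\le L}W_i\le\eta L+2\sqrt L, \]
which proves \eqref{eq:ballot}.

We may assume $m\ge1$. Condition on $X_1=x$ and on the numbers $l$ and $k$ of other observations in $(z,x)$ and $(x,y]$. Measure their distances from $x$ by $P$, in units of $m/n$. This gives independent sets of uniform order statistics $(U_i^-)_{i\le l}$ and $(U_i^+)_{i\le k}$; put $U^-_{l+1}=1$. If $x$ is a knot, then $P_n(x,y']/(y'-x)\le P_n(z',x]/(x-z')$ whenever $z'<x<y'$. Hence
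\[ \max_{i\le k}\,i/U_i^+\le e^u\min_{i\le l+1}\,i/U_i^-, \]
where an empty maximum is $0$. This forces two independent events. The first is that the maximum is at most $e^u(l+1)$, which by (F1) has probability $\zeta=\{1-e^{-u}k/(l+1)\}_+$. The second is that the minimum is at least $e^{-u}k$. If $0<\zeta\le1/2$, then \eqref{eq:ballot} with $\eta=2\zeta$ bounds its probability by a multiple of $\zeta+(l+1)^{-1/2}$. For $\zeta>1/2$ that bound is trivial. Consequently
\[ \pi(x)\lesssim\E\{\zeta^2+(l+1)^{-1}\}. \]
The counts are multinomial, with $n-1$ trials and cell probabilities $m/n$. So $\E(l+1)^{-1}\le1/m$, $\E(l+1-k)^2\le1+2m$, and $\prob(l+1<m/2)\le4/m$. Since $\zeta\le\min\{1,u+|l+1-k|/(l+1)\}$, we get $\E\zeta^2\lesssim1/m$.
\end{proof}

\begin{lem}
\label{lem:cell}
Let $I$ be an interval with $V=\log(\sup_I\fs/\inf_I\fs)\le1$, and let $M=nP(I)$. Then
\[ n\,\E\int_I\bigl(\sqrt{\hat f}-\sqrt{\fs}\bigr)^2+\E\,\#\{s:\hat\mu_s\in I\}\lesssim\log(1+\sqrt M)+V^{2/3}M^{1/3}\lesssim M^{1/3}. \]
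\end{lem}

\begin{proof}
Parametrize the interior of $I$ by $t=nP(I\cap(0,x])\in(0,M)$, and write $\xi(t)=\log\fs(x)$. Call $m>0$ admissible at $t$ if $m<t<M-m$ and $\xi(t-m)-\xi(t+m)\le m^{-1/2}$. Let $m(t)>0$ be the supremum of the admissible values. The expected number of knots in $I$ is $n\int_I\pi\,dP$. So, by Lemma~\ref{lem:point}, the left side is at most a multiple of $\int_0^M\chi\{m(t)\}\,dt$.

For $m<M/2$ we have $\int_m^{M-m}\{\xi(t-m)-\xi(t+m)\}\,dt\le2mV$. By Markov's inequality, the set of $t$ at which a given $m>0$ is not admissible has measure at most $2m+2Vm^{3/2}$. Writing $\chi\{m(t)\}=\int_{m(t)}^\infty|\chi'|$, we obtain
\[ \int_0^M\chi\{m(t)\}\,dt\le\int_0^\infty\min(m^{-3/2},m^{-2})\bigl\{\min(M,2m)+\min(M,2Vm^{3/2})\bigr\}\,dm. \]
The two terms contribute at most multiples of $\log(1+\sqrt M)$ and $V^{2/3}M^{1/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

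Let $N_s$ be the number of observations in $(\hat\mu_s,2\hat\mu_s]$. We claim that
\begin{equation}
\label{eq:jbound}
1+j_s\lesssim\log\{en/(1+N_s)\}.
\end{equation}
If $N_s=0$, this follows from the first alternative in \eqref{eq:js}. Otherwise take $\tau=2^{-j}\le N_s/(2n)$. Since $\hat F\ge F_n$, with equality at $\hat\mu_s$, we have $\hat F(2\hat\mu_s)-\hat F(\hat\mu_s)\ge2\tau$. At most $\tau\hat\mu_s\hat f(\hat\mu_s)\le\tau$ of this mass lies in $(\hat\mu_s,(1+\tau)\hat\mu_s]$. Hence $\hat\mu_s\hat f\{(1+\tau)\hat\mu_s\}\ge\tau$, and $\kappa(x)\ge x\hat f(x)\ge\tau$ on that interval. So $j_s\le2+\log_2(n/N_s)$, which gives \eqref{eq:jbound}.

Next we partition $\{\fs>0\}$. For $j\in\mathbb Z$ and $i\ge0$ let
\[ I_{ji}=\{x\in(2^j,2^{j+1}]:2^{-i-1}\fs(2^j)<\fs(x)\le2^{-i}\fs(2^j)\}. \]
Since $p_j\ge2^{j-1}\fs(2^j)$, we have $P(I_{ji})\le2^{1-i}p_j$. Split each $I_{ji}$ of positive mass, from left to right, into intervals $I_{jik}$ of mass $2^{-k}P(I_{ji})$, $k\ge1$. The resulting family $\mathcal I$ covers $\{\fs>0\}$ up to a null set. Every $I\in\mathcal I$ has $V\le\log2$. It also satisfies $P(x,2x]\ge P(I)$ for $x\in I$, because the part of $I_{ji}$ to the right of $I_{jik}$ has mass $P(I_{jik})$. On $(0,1]$, the function $p^{1/3}\log(e/p)$ is submultiplicative and is comparable to the increasing function $p^{1/3}\log(e^3/p)$. As $P(I_{jik})\le2^{1-i-k}p_j$, this gives
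\begin{equation}
\label{eq:sum}
\sum_{I\in\mathcal I}P(I)^{1/3}\log\{e/P(I)\}\lesssim J(\fs).
\end{equation}
By Lemma~\ref{lem:cell}, it follows that $n\E h^2(\hat f,\fs)\lesssim J(\fs)n^{1/3}$.

To bound $\E K$, fix $I\in\mathcal I$ and put $p=P(I)$ and $M=np$. Given $X_1=x\in I$, the number $N$ of observations in $(x,2x]$ stochastically dominates a binomial$(n-1,p)$ variable. So $\prob(1+N<M/2)\le4/M$, by Chebyshev's inequality. Also
\[ \log\frac{en}{1+N}\le\log\frac{2e}p+(\log M)_+\,1(1+N<M/2). \]
Multiply by the indicator that $X_1$ is a knot, take expectations, and integrate against $n\,dP$ over $I$. By \eqref{eq:jbound} and Lemma~\ref{lem:cell},
\[ \E\sum_{s:\hat\mu_s\in I}(1+j_s)\lesssim M^{1/3}\log(2e/p)+(\log M)_+\lesssim M^{1/3}\log(e/p). \]
By \eqref{eq:sum} and Proposition~\ref{prop:key}, we have now shown that
\begin{equation}
\label{eq:moments}
\E S\le\E K\lesssim J(\fs)n^{1/3},\quad n\E h^2(\hat f,\fs)\lesssim J(\fs)n^{1/3},\quad\E\,\Xi\lesssim\Lambda J(\fs)n^{1/3}.
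\end{equation}
The risk bound follows from \eqref{eq:risk}.

For $q>2$, choose $a$ with $1/(q+1)<a<1/3$. Then $J(\fs)\le C_a\sum_jp_j^a$, and H\"older's inequality gives
\[ \sum_jp_j^a\le\Bigl\{\sum_jp_j(1+|j|)^q\Bigr\}^a\Bigl\{\sum_j(1+|j|)^{-qa/(1-a)}\Bigr\}^{1-a}\le C_q(1+\E|\log X_1|^q)^{1/3}. \]
The last assertion of the theorem follows by Markov's inequality.\qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

The first alternative in \eqref{eq:js}, and the inequality $\kappa\ge\hat f(0+)^{-1}\hat f(X_{(n)})$, give respectively
\begin{equation}
\label{eq:K}
K\lesssim S\log\frac{en}S\qquad\text{and}\qquad K\lesssim S\Bigl\{1+\log\frac{\hat f(0+)}{\hat f(X_{(n)})}\Bigr\}.
\end{equation}

(a) Put $R=k\log(en/k)$. Lemma~\ref{lem:cell} with $V=0$, applied to each of the $k$ steps, and concavity of the logarithm give $n\E h^2(\hat f,\fs)\lesssim R$.

Condition on the numbers $m_1,\ldots,m_k$ of observations in the steps. A knot in step $r$ is also a vertex of the concave majorant of $F_n$ restricted to the interval from the left end of that step to its last observation. The spacings in this interval are proportional to independent exponential variables. By (F3), the number of such vertices has $L_2$ norm at most a multiple of $\log(1+m_r)$. Minkowski's inequality and concavity then give $\E S^2\lesssim R^2$. Since $S\log(en/S)\le S\log(en/k)+k$, the first bound in \eqref{eq:K} yields $\E K\lesssim R\log(en/k)$.

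To use the second bound, let $U_{(i)}=P(0,X_{(i)}]$ and $U_{(0)}=0$. The first and last slopes of $\hat F$ satisfy $\hat f(0+)/\hat f(X_{(n)})\le\rho Y_1Y_2$, where
\[ Y_1=\max_{1\le i\le n}\frac i{nU_{(i)}},\qquad Y_2=\max_{0\le i<n}\frac{n(U_{(n)}-U_{(i)})}{n-i}. \]
Each exceeds $t$ with probability at most $1/t$. For $Y_1$ this is (F1). For $Y_2$ it is the maximal inequality, since averages of exchangeable spacings form a reverse martingale. By Cauchy--Schwarz, $\E K\lesssim R(1+\log\rho)$. Now apply Proposition~\ref{prop:key} and \eqref{eq:risk}.

(b) Let $x$ be a continuity point of $\fs$ with $\fs(x)>0$. For any fixed $m$, Lemma~\ref{lem:point} applies at $x$ once $n$ is large. Hence $\pi(x)\to0$, and $\hat f(x)\to\fs(x)$ in probability. Dominated convergence gives $\E S/n=\int\pi\,dP\to0$ and $\E h^2(\hat f,\fs)\le2\E\int(\fs-\hat f)_+\to0$. By Proposition~\ref{prop:key} and \eqref{eq:K}, $\E\,\Xi/n$ is at most a constant times $\E\{(S/n)\log(en/S)\}$, which tends to $0$. Conclude by \eqref{eq:risk}.\qed

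\subsection{Proof of Theorem~\ref{thm:spread}}

Under Condition~D there are $a,b,\beta,\ell_0>0$ with $\fs(b+a)>0$, and a set $E\subset[2a,b-a]$ of Lebesgue measure $|E|>0$, such that
\begin{equation}
\label{eq:slope}
\inf_{y\in\mathbb R}\int_I|\fs-y|\ge\beta|I|^2\quad\text{for every interval $I$ that meets $E$ and has $|I|\le\ell_0$.}
\end{equation}
Indeed, by Egorov's theorem we can choose $E$ so that, at each $x\in E$, the derivative is at most $-8\beta$ and $\fs(x')$ is within $\beta|x'-x|$ of the tangent line for $|x'-x|\le\ell_0$. The integral is then at least $8\beta|I|^2/4-\beta|I|^2$.

Put $\eps=n^{-1/3}$, so that $n\eps^2=1/\eps$. By \eqref{eq:moments} there is $M\ge4$ such that
\[ S\le M/\eps,\qquad\Xi\le M/\eps,\qquad h(\hat f,\fs)\le M\eps \]
with probability at least $1-\alpha$. We work on this event, with $n$ large. Part (a) follows from \eqref{eq:exp}. Below, $C$ denotes constants that depend only on $M$, $a$, $b$, $\beta$, $|E|$, a lower bound on $\fs(b+a)$ and an upper bound on $\delta_n\eps$. They do not depend on $\eta$.

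Consider a ball of radius $\eta\eps$, where $\eta\le1/4$. In view of (a), it suffices to bound the posterior mass of its intersection with $B(\hat f,M\eps)$ by $e^{-1/\eps}$. We may assume that the intersection contains a mixture $g$ of $S$ uniforms. Its parameter values then lie in
\[ \B=\{\theta:\|f_\theta-g\|_1\le4\eta\eps,\ h(f_\theta,\hat f)\le M\eps\}. \]
Both $g$ and every $f_\theta$ with $\theta\in\B$ are within $4M\eps$ of $\fs$ in $L_1$.

\emph{Step 1: many locations lie near jumps of $g$.} Divide the half-line into cells $[i\ell,(i+1)\ell)$, where $\ell=64M\eps/(\beta|E|)$. Let $\nu\ge|E|/\ell$ be the number of cells that meet $E$. At most $\nu/8$ of them have $\int_I|g-\fs|>\beta\ell^2/2$, and at most $\nu/8$ contain more than $8S/\nu$ jumps of $g$. Note that $8S/\nu\le C$. In each of the remaining cells, \eqref{eq:slope} shows that $g$ drops by at least $\beta\ell/2$, so $g$ has a jump of size at least $\eps/C$ at some point $x_I$ of the cell. Call $[x_I-\sqrt\eta\,\ell,x_I+\sqrt\eta\,\ell]$ a \emph{window}. There are at least $3\nu/4$ windows, and no point lies in more than two.

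If a window contains no $\mu_s$, then $f_\theta$ is constant on it, and the integral of $|f_\theta-g|$ over it is at least $\sqrt\eta\,\ell\eps/C$. For $\theta\in\B$, the number of such windows is at most $C\sqrt\eta/\ell$, which is below $\nu/4$ if $\eta$ is small. Thus at least $\nu/2$ windows contain some $\mu_s$.

\emph{Step 2: this has small conditional prior probability.} Let $\bar\mu_s=\hat\mu_s+\ell\lfloor(\mu_s-\hat\mu_s)/\ell\rfloor$. Call a cell \emph{light} if the weights $\omega_s$ with $\bar\mu_s$ in that cell add up to at most $16/\nu$. Fewer than $\nu/16$ cells are not light. Call $s$ \emph{free} if $\bar\mu_s$ lies in a light cell and $[\bar\mu_s,\bar\mu_s+\ell]\subset[a,b]$. The locations whose $\bar\mu_s$ lie in one given cell can meet at most four windows. So, for $\theta\in\B$, at least $\nu/8$ cells contain some $\bar\mu_s$ whose $\mu_s$ is in a window. It follows that at least $\nu/16$ free locations lie in windows.

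Under $\Pi_n$, let $\mathcal G$ be generated by $\omega$, all the $\bar\mu_s$, and the locations that are not free. Given $\mathcal G$, the free locations are independent, and each has its Pareto density restricted to $[\bar\mu_s,\bar\mu_s+\ell)$. This conditional density is at most $(1+\ell/a)^{1+\delta}/\ell\le C/\ell$, and the interval meets at most three windows. A union bound over subsets of $\{1,\ldots,S\}$ gives, for small $\eta$,
\[ \Pi_n(\B\mid\mathcal G)\le2^S(C\sqrt\eta)^{\nu/16}. \]

\emph{Step 3: comparison with $Z_0$.} Let $\theta\in\B$, and obtain $\theta'$ by moving the free locations within their intervals. Then $f_{\theta'}=f_\theta$ beyond $b$, and on $(0,b]$,
\[ |f_{\theta'}-f_\theta|\le\ell/a^2+32/(a\nu)\le C\eps. \]
By monotonicity, $f_\theta\ge\fs(b+a)-4M\eps/a\ge\fs(b+a)/2$ on $(0,b]$. Hence $h(f_{\theta'},\hat f)\le C\eps$. In other words, every conditioning class that meets $\B$ lies in $\{\theta':h(f_{\theta'},\hat f)\le C\eps\}$. This set has prior probability at most $e^{C/\eps}Z_0$. Since $D\ge0$,
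\[ \Pi^n(\B)\le\frac{\Pi_n(\B)}Z\le2^S(C\sqrt\eta)^{\nu/16}e^{C/\eps+\Xi}. \]
Here $\nu\ge1/(C\eps)$ and $S,\Xi\le M/\eps$. So the right side is at most $e^{-1/\eps}$ for a sufficiently small $\eta$ that does not depend on the ball. This proves (b).

For (c), a ball $B(g,r)$ of posterior mass at least $1/2$ has $r>\eta\eps$ by (b), and it meets $B(\hat f,M\eps)$ by (a). Hence $h(g,\fs)\le r+2M\eps\le Lr$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

(a) We use a hypercube of perturbations, as in \citet{birge1987}, with unequal masses on the dyadic scales. For $1\le j\le n^{1/4}$ let $w_j=1/(j^3\log n)$. For large $n$, $\sum_jw_j<1$ and $nw_j\ge1$. Define
\[ f_0(x)=\Bigl(1-\sum_jw_j\Bigr)1(x\le1)+\sum_jw_j2^{1-j}(1-2^{-j}x)_+. \]
On $(2^{j-1},3\cdot2^{j-2}]$, this density lies between $w_j2^{-j-1}$ and $w_j2^{2-j}$, and its slope is at most $-2w_j4^{-j}$. Divide that interval into $m_j=\lceil(nw_j)^{1/3}\rceil$ equal cells. On each cell, either leave $f_0$ unchanged or add one full period of a sine wave that vanishes at the ends and has maximal slope $w_j4^{-j}$. Its amplitude is $w_j2^{-j}/(8\pi m_j)$.

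All the resulting functions are non-increasing densities bounded by $2f_0$. Their second logarithmic moments are therefore at most a multiple of $1+\sum_jj^2w_j$, which is bounded in $n$. Two of them that differ on one cell are at squared Hellinger distance of order $w_j/m_j^3\asymp1/n$, and at most $1/n$. Their $n$-fold products thus have Hellinger affinity at least $1/2$. Since $h^2$ is additive over cells, Assouad's lemma bounds the maximal risk of any estimator from below by a multiple of
\[ \frac1n\sum_jm_j\ge n^{-2/3}(\log n)^{-1/3}\sum_{j\le n^{1/4}}\frac1j\gtrsim\Bigl(\frac{\log n}n\Bigr)^{2/3}. \]

(b) Use \eqref{eq:slope} with a grid of cells of length $\ell=|E|/(2k)\le\ell_0$. At least $2k$ cells meet $E$, and $f$ is constant on the interior of at least $k$ of them. Hence $\|f-\fs\|_1\ge k\beta\ell^2=\beta|E|^2/(4k)$.\qed

\section{Conclusion}
\label{S:discuss}

Centering the empirical prior on Grenander's estimator was proposed as a computational convenience. It also gives a better rate than the sieve construction, under much weaker assumptions on the density and on the prior inputs. The main tool is Proposition~\ref{prop:key}, which bounds the posterior spread by a weighted number of knots at every monotone density and every sample size.

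Some questions remain. When $c$ is much smaller than $n$, our bound carries the factor $\log\{1+n/(1+c)\}$, and we do not know whether it is needed. The inflation factor in Theorem~\ref{thm:spread} has not been shown to be uniform over all monotone densities. That theorem also concerns Hellinger balls only, so it does not settle the coverage of the pointwise intervals in the simulations of \citet{martin2019}.

\end{document}
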